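\documentclass{article}
\usepackage[a4paper,top=2.54cm,bottom=2.54cm,left=3.17cm,right=3.17cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\talg}{\mathrm{ALG}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dx}{\,\mathrm{d}x}

\begin{document}
\title{\textbf{Online Trading against the Weak Offline Optimum:\\ From One Item to Gross Substitutes Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who own and demand indivisible items visit an intermediary in a uniformly random order. The intermediary trades irrevocably with each of them, stores items between visits, and seeks to maximize social welfare. Its \emph{weak} competitive ratio is measured against an offline algorithm that knows the whole input but must obey the same arrival order. For one seller with one item, Chen, Hu, Wang, Xiong and Ye obtained a weak ratio of $2$, and of $1.83683$ when the seller's value is zero. They asked for better bounds and for results with several items or sellers.

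We prove that a weak ratio of $2$ is achievable in every market with gross substitutes valuations. There may be any number of sellers and heterogeneous items, and an agent may both sell and buy. The algorithm sees only the arrived agents' values for the arrived items, and it does not know the number of agents. Without that knowledge, $2$ is the best possible ratio, even for a single item. The key result is an inequality for the benchmark: under gross substitutes, the weak offline optimum is at most $\sum_k M_k/k$, where $M_k$ is the expected optimal welfare of $k$ random agents trading among themselves. For identical items and unit demands, equality holds by Kac's identity for the maximum of a random walk.

When the number of agents is known, we obtain a ratio below $1.8342$ for assignment markets (single-item sellers and unit-demand buyers) and for gross substitutes markets with one seller. If that one seller has zero valuation, we obtain $1.78$, against a known lower bound of $1.76239$. These results improve both single-item upper bounds.
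\end{abstract}

\section{Introduction}

In the secretary problem, a decision-maker holds one item and meets buyers in a random order. There is no question about the right benchmark: a clairvoyant decision-maker sells to the highest bidder, whatever the order. This changes once the supply also arrives online. A buyer who comes before a seller cannot receive that seller's item, so even a clairvoyant intermediary loses welfare, by an amount that depends on the order. To isolate the cost of not knowing the future, one has to compare with this order-dependent optimum. For one item it has a simple formula. For many items it is the expected value of a combinatorial allocation problem with random, dependent constraints. This paper gives a general bound on it and online algorithms that compete with that bound.

\paragraph{Online trading model.} Each of $n$ agents has an endowment of items and a valuation over bundles. The agents arrive in a uniformly random order. The intermediary starts with nothing. It may take items from the current agent and hand over items from its inventory, after which the agent leaves for good. Welfare is the total value of the bundles with which the agents leave. The \emph{strong} offline optimum ignores the arrival order, and the \emph{weak} offline optimum respects it. The case of one seller with one item is the \emph{secretary problem variant trading} (SPVT) of Chen et al.~\cite{source}; it is written $\mathrm{SPVT}_0$ when the seller's value is zero. As in their work, valuations are revealed to the intermediary, and incentives are not considered.

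\paragraph{Related work.} Koutsoupias and Lazos~\cite{KL} introduced random-order trading, with both benchmarks, for $m$ sellers and $m$ buyers of identical items. They obtained a strong ratio of $1+\tilde O(m^{-1/3})$ and described heterogeneous items as a generalization of their model. Chen et al.~\cite{chen24} studied the strong ratio for unequal numbers of sellers and buyers.

The closest work is~\cite{source}. It shows that the best strong ratio of SPVT is $4e^2/(e^2+1)\approx3.523$. For the weak ratio, it gives upper bounds of $2$ for SPVT and $1.83683$ for $\mathrm{SPVT}_0$, and a lower bound of $1.76239$ for both. It proposes three directions: narrowing these gaps, one seller with several items, and several sellers. Its weak-ratio proofs use the explicit single-item formula for the benchmark. For more than one item, we know of no earlier weak-ratio guarantees other than those inherited from the strong ratio, and that route cannot beat $3.523$ on any class containing SPVT.

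\paragraph{Other related work.} When all items are present from the start, Kesselheim et al.~\cite{KRTV} achieve ratio $e$ for secretary matching and for submodular combinatorial auctions. Their algorithm re-solves the problem on the agents seen so far. Reiffenh\"auser~\cite{Rei} gives a truthful version for matching, and Ezra et al.~\cite{EFGT} treat general graphs in which every unmatched vertex waits. In these models the offline optimum does not depend on the order. If the number of candidates is unknown, the classical secretary problem admits no constant ratio~\cite{ABT,OGV}.

Intermediation has also been studied with values drawn from distributions~\cite{GKL,trading,AGWZ,CHWY}. Cohen~\cite{Cohen} obtains half of the long-run gain from trade in stationary Poisson markets with fractionally subadditive buyers. There the long-run offline optimum equals the value of a static linear program, so the order constraint disappears from the benchmark.

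\paragraph{Our contribution.} Section~\ref{sec:pre} defines the model. Let $M_k$ be the expected strong optimum of the market formed by $k$ uniformly chosen agents and their endowments. In Section~\ref{sec:kac}, we prove that the weak offline optimum of every gross substitutes (GS) market satisfies
\begin{equation}\label{eq:main}
\opt\le\sum_{k=1}^n\frac{M_k}{k}
\end{equation}
(Theorem~\ref{thm:kac}). In Section~\ref{sec:unknown}, we give an algorithm that collects half of the right-hand side without knowing $n$. Its weak ratio is therefore at most $2$ in all GS markets (Theorem~\ref{thm:two}), and no algorithm that does not know $n$ can do better, even for $\mathrm{SPVT}_0$ (Theorem~\ref{thm:lower}). Thus, for unknown $n$, arbitrary GS markets have the same optimal ratio as a single item.

In Section~\ref{sec:known}, we assume that $n$ is known. We obtain a ratio below $1.8342$ for assignment markets (Theorem~\ref{thm:assign}), which include the model of~\cite{KL} with any numbers of sellers and buyers. We obtain the same ratio for GS markets with a single seller, and $1.78$ if that seller has zero valuation (Theorem~\ref{thm:single}). The exact ratios for known $n$ remain open. Table~\ref{tab} lists the bounds.

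\begin{table}[H]
\caption{Weak competitive ratios}\label{tab}
\centering\small
\begin{tabular}{lcccc}
\hline
Market & $n$ & Upper bound & Earlier, for one item & Lower bound\\\hline
GS & unknown & $2$ & $2$ \cite{source} & $2$\\
Assignment & known & $1.8342$ & $2$ \cite{source} & $1.76239$ \cite{source}\\
GS, one seller & known & $1.8342$ & $2$ \cite{source} & $1.76239$ \cite{source}\\
GS, one zero-value seller & known & $1.78$ & $1.83683$ \cite{source} & $1.76239$ \cite{source}\\
\hline
\end{tabular}
\end{table}

The main new ingredient is~\eqref{eq:main}. With identical items, the unserved demand is the maximum of a random walk, and~\eqref{eq:main} follows from an identity of Kac~\cite{Kac}. With heterogeneous items there is no such walk. We instead write the weak optimum as a minimum over falling sequences of price vectors. As in the combinatorial theory of random walks~\cite{Spitzer}, we consider all cyclic shifts of an order at once. We then sort the prices that each agent faces in the different shifts, and show that the sorted lists of consecutive agents interlace.

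Our algorithms build on several earlier ideas. Re-solving on the arrived agents is from~\cite{KRTV}. Keeping exact track of availability, conditioned on the set of arrived agents, follows~\cite{Rei,EFGT}, and optimizing over the available items only is from~\cite{Rei}. The fair coin in Algorithm~\ref{alg:half} is the one used for a single item in~\cite{source}. To go below $2$ in assignment markets, we keep the inventory distributed as an independent sample of the sellers, and we prove a restricted concavity property of the value of a randomly sampled market.

\section{Preliminaries}\label{sec:pre}

A \emph{market} consists of a set $N$ of $n$ agents; here $n$ counts sellers as well as buyers. Agent $i$ owns a finite, possibly empty, set of items $E_i$, and these sets are disjoint. Write $E(S)=\bigcup_{i\in S}E_i$ and $E=E(N)$. Agent $i$ has a monotone valuation $v_i:2^E\to\mathbb R_+$ with $v_i(\emptyset)=0$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$, and write $p(X)=\sum_{e\in X}p_e$ for a vector $p$.

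The market is fixed in advance, and the agents arrive in a uniformly random order. The inventory $I$ is initially empty. When $i$ arrives, the intermediary chooses the bundle $X_i\subseteq I\cup E_i$ with which $i$ leaves, and the inventory becomes $(I\cup E_i)\setminus X_i$.

Once the agents of $S$ have arrived, the intermediary knows the \emph{submarket} on $S$: their names, their endowments, and their valuations restricted to $E(S)$. In particular, a new item's value to earlier agents is revealed when the item appears, as in the vertex-arrival model of~\cite{EFGT}. This is automatic for identical items. An algorithm is \emph{horizon-free} if it receives no other information, and in particular is not told $n$.

\paragraph{Optimization objective.} The welfare is $\sum_iv_i(X_i)$, so items left in the inventory are wasted. We write $\talg$ for the expected welfare of an online algorithm.

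\paragraph{Offline optimum.} For $S\subseteq N$, let $M(S)$ be the maximum of $\sum_{i\in S}v_i(X_i)$ over disjoint bundles $X_i\subseteq E(S)$. This is the strong optimum of the submarket on $S$. For a sequence $\pi=(a_1,\dots,a_k)$ of distinct agents, let $W(\pi)$ be the maximum of $\sum_lv_{a_l}(X_l)$ over disjoint bundles $X_l\subseteq E(\{a_1,\dots,a_l\})$. The weak optimum $\opt(S)$ is the average of $W(\pi)$ over all orders $\pi$ of $S$. We set $\opt(\emptyset)=0$ and $\opt=\opt(N)$. An algorithm has weak competitive ratio at most $\rho$ on a class of markets if $\opt\le\rho\cdot\talg$ throughout the class.

For each nonempty $S$, fix a partition $(A_i^S)_{i\in S}$ of $E(S)$ that attains $M(S)$. Ties are broken by a rule that depends only on the submarket, and not on the arrival order. The \emph{share} of $i$ in $S$ is $\sigma_i(S)=v_i(A^S_i)$, so $\sum_{i\in S}\sigma_i(S)=M(S)$. Let $M_k$ be the average of $M(S)$ over the $k$-subsets of $N$, and put
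\[K(N)=\sum_{k=1}^n\frac{M_k}{k}.\]

\paragraph{Gross substitutes.} A bundle is \emph{demanded} at prices $p\in\mathbb R_+^E$ if it maximizes $v(X)-p(X)$. A valuation $v$ is GS if, whenever $p\le q$ and $X$ is demanded at $p$, some bundle demanded at $q$ contains $\{e\in X:p_e=q_e\}$. Examples are additive valuations, unit-demand valuations, concave functions of the number of items, and weighted matroid rank functions. If $v$ is GS, then so is $X\mapsto v(X\cap F)$ for each $F\subseteq E$. A market is GS if all its valuations are. We use three standard facts.
\begin{enumerate}[(G1),nosep]
\item GS valuations are submodular~\cite{GS}.
\item For monotone GS valuations $u_1,\dots,u_k$ on a set $F$, there are prices $q\in\mathbb R^F_+$ and a partition $(X_1,\dots,X_k)$ of $F$ such that each $X_l$ is demanded by $u_l$ at $q$~\cite{KC,GS}.
\item If $v$ is GS, then $f(p)=\max_X(v(X)-p(X))$ satisfies $f(p\vee q)+f(p\wedge q)\le f(p)+f(q)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum~\cite{AM}.
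\end{enumerate}
\smallskip
If $v$ is monotone and submodular, and a random set $X\subseteq A$ contains each item of $A$ with probability at least $\alpha$, then
\begin{equation}\label{eq:sample}
\be\,v(X)\ge\alpha\,v(A).
\end{equation}
Indeed, order $A$ and let $z_e\ge0$ be the marginal value of $e$ given its predecessors. Then $z(A)=v(A)$ and $v(X)\ge z(X)$. No independence is needed.

\section{The weak offline optimum}\label{sec:kac}

In this section the market is GS. For an agent $i$ and prices $p\in\mathbb R_+^E$, define
\[f_i(p)=p(E_i)+\max_{X\subseteq E}\bigl(v_i(X)-p(X)\bigr).\]
The first term is linear, so $f_i$ satisfies the inequality in (G3).

\subsection{Falling prices: a dual formulation}

The strong optimum is certified by a single price vector. The weak optimum is certified by prices that fall over time.

\begin{lemma}\label{lem:dual}
For every sequence $\pi=(a_1,\dots,a_k)$ of distinct agents and every $S\subseteq N$,
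\[W(\pi)=\min_{p^1\ge\dots\ge p^k\ge0}\ \sum_{l=1}^kf_{a_l}(p^l),\qquad M(S)=\min_{p\ge0}\sum_{i\in S}f_i(p).\]
\end{lemma}
\begin{proof}
Take bundles $X_l$ feasible for $W(\pi)$ and prices $p^1\ge\dots\ge p^k\ge0$. Then
\[v_{a_l}(X_l)\le f_{a_l}(p^l)+p^l(X_l)-p^l(E_{a_l}).\]
An item $e\in X_l$ belongs to $E_{a_j}$ for some $j\le l$, and $p^l_e\le p^j_e$. Summing over $l$ therefore gives $W(\pi)\le\sum_lf_{a_l}(p^l)$.

Conversely, let $F_l=E(\{a_1,\dots,a_l\})$. Apply (G2) on $F_k$ to the valuations $u_l(X)=v_{a_l}(X\cap F_l)$, obtaining $q$ and $(X_l)$. Let $\Lambda$ exceed every $q_e$ and every $v_i(E)$. Let $p^l$ equal $q$ on $F_l$ and $\Lambda$ elsewhere. These vectors are nonincreasing in $l$, and
\[f_{a_l}(p^l)=q(E_{a_l})+\max_{X\subseteq F_l}\bigl(v_{a_l}(X)-q(X)\bigr)\le q(E_{a_l})+u_l(X_l)-q(X_l).\]
The prices cancel in the sum over $l$, which leaves $\sum_lv_{a_l}(X_l\cap F_l)\le W(\pi)$.

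The proof for $M(S)$ is the same, with one common price vector and every $F_l$ equal to $E(S)$.
\end{proof}

\subsection{Cyclic shifts: upper bounding the weak optimum}

\begin{lemma}\label{lem:cycle}
Let $a_1,\dots,a_n$ be any order of $N$, with indices taken modulo $n$. Then
\[\sum_{j=1}^nW(a_{j+1},\dots,a_{j+n})\le M(N)+\sum_{j=1}^nW(a_{j+1},\dots,a_{j+n-1}).\]
\end{lemma}
\begin{proof}
For $n=1$ both sides equal $M(N)$, so let $n\ge2$. The $j$-th sequence on the right contains every agent except $a_j$. Choose optimal falling prices for it by Lemma~\ref{lem:dual}, and let $p^{i,j}$ be the vector assigned to $a_i$, for $i\ne j$. Let $p^*$ be optimal for $M(N)$, and set $p^{i,i}=p^*$ for every $i$. The right-hand side then equals $\sum_{i,j}f_{a_i}(p^{i,j})$.

Sort the $n$ vectors of each agent coordinatewise: for $1\le r\le n$, let $q^{i,r}_e$ be the $r$-th largest of $p^{i,1}_e,\dots,p^{i,n}_e$. This can be done by a fixed sorting network, each step of which replaces two vectors by their maximum and minimum. By (G3),
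\begin{equation}\label{eq:sort}
\sum_{r=1}^nf_{a_i}(q^{i,r})\le\sum_{j=1}^nf_{a_i}(p^{i,j}).
\end{equation}

We claim that
\begin{equation}\label{eq:interlace}
q^{i,r}\ge q^{i+1,r+1}\qquad\text{for all $i$ and all }1\le r<n.
\end{equation}
If $j\notin\{i,i+1\}$, then $a_i$ immediately precedes $a_{i+1}$ in the sequence that omits $a_j$, so $p^{i,j}\ge p^{i+1,j}$. Also $p^{i,i}=p^{i+1,i+1}$. Hence all but one of the vectors of $a_{i+1}$ are paired, one to one, with vectors of $a_i$ that dominate them. Fix an item $e$. Among the $r+1$ largest prices of $e$ in the list of $a_{i+1}$, at least $r$ are paired. The list of $a_i$ thus has at least $r$ prices of $e$ that are at least $q^{i+1,r+1}_e$. This proves~\eqref{eq:interlace}.

By~\eqref{eq:interlace}, we have $q^{j+1,1}\ge q^{j+2,2}\ge\dots\ge q^{j+n,n}$ for every $j$. Lemma~\ref{lem:dual} gives
\[W(a_{j+1},\dots,a_{j+n})\le\sum_{r=1}^nf_{a_{j+r}}(q^{j+r,r}).\]
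In the sum over $j$, each pair $(i,r)$ occurs exactly once. Now apply~\eqref{eq:sort}.
\end{proof}

\begin{theorem}\label{thm:kac}
Every GS market satisfies $\opt(N)\le K(N)$.
\end{theorem}
\begin{proof}
Average Lemma~\ref{lem:cycle} over all orders. Each cyclic shift is a uniformly random order of $N$. Its last agent $i$ is uniform, and the rest is a uniformly random order of $N-i$. Hence
\[\opt(N)\le\frac{M(N)}n+\frac1n\sum_{i\in N}\opt(N-i).\]
For $k<n$ and uniform $i$, a uniform $k$-subset of $N-i$ is a uniform $k$-subset of $N$. So $K$ satisfies the same recurrence with equality, where $K(\emptyset)=0$. The theorem follows by induction on $n$.
\end{proof}

\begin{remark}\upshape
Equality holds for identical items and unit-demand agents, which gives a formula for the weak optimum in the models of~\cite{KL,chen24}. Call an agent \emph{high} if its value exceeds $x\ge0$, and put $\xi_i=\mathbf 1[i\text{ is high}]-|E_i|$. Let $Z_0=0,Z_1,\dots,Z_n$ be the partial sums of $\xi$ along the random order. The least possible number of unserved high agents is $\max_kZ_k$ under the order constraint. Without that constraint, it is $Z_k^+$ in the submarket of the first $k$ agents. Kac's identity~\cite{Kac,Spitzer} states that $\be\max_kZ_k=\sum_{k\ge1}\be Z_k^+/k$. The sets of agents that can be served form a transversal matroid, so one solution is optimal for all $x$ simultaneously. Integrating over $x$ gives $\opt=K(N)$.
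\end{remark}

\begin{remark}\upshape
Theorem~\ref{thm:kac} fails for maxima of additive valuations. Let two agents with zero valuations own $e_1$ and $e_2$. Let each of two further agents $i$ own an item $d_i$ and have $v_i(X)=\max\{\mathbf 1[d_i\in X],|X\cap\{e_1,e_2\}|\}$. Then $\opt=2+\frac12$, whereas $K(N)=2+\frac13\cdot\frac12+\frac14=2+\frac5{12}$.
\end{remark}

\section{Weak competitive ratios when $n$ is unknown}\label{sec:unknown}

We show that the best weak ratio of a horizon-free algorithm on GS markets is exactly $2$.

\subsection{Half-stock transaction: upper bounding the weak ratio}

The expected share of the $k$-th agent among the first $k$ agents is $M_k/k$. By Theorem~\ref{thm:kac}, it is enough to deliver half of this share to every agent.

\begin{algorithm}[H]
\caption{Half-stock Transaction}\label{alg:half}
When agent $i$ arrives, let $S$ be the set of agents who have arrived, including $i$.

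Give $i$ the items of $A_i^S$ that are in the inventory.

Toss a fair coin. \textbf{If} it shows heads, \textbf{then} buy $E_i\setminus A_i^S$ from $i$, \textbf{else} buy all of $E_i$.
\end{algorithm}

\begin{lemma}\label{lem:half}
Let $S\subseteq N$ and $e\in E(S)$. After Algorithm~\ref{alg:half} has processed $S$ in a uniformly random order, $e$ is in the inventory with probability exactly $1/2$.
\end{lemma}
\begin{proof}
We use induction on $|S|$. Let $o$ be the original owner of $e$, and let $b$ be the agent with $e\in A_b^S$. Condition on the last agent $i$. If $i\notin\{o,b\}$, the last step does not move $e$, and the probability is $1/2$ by the hypothesis for $S-i$. If $i=o=b$, it is $1/2$ because of the coin. If $o\ne b$, it is $1$ when $i=o$ and $0$ when $i=b$, and these two events are equally likely.
\end{proof}

\begin{theorem}\label{thm:two}
Algorithm~\ref{alg:half} is horizon-free and has weak competitive ratio at most $2$ on GS markets.
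\end{theorem}
\begin{proof}
Condition on the set $S$ of the first $k$ agents and on the $k$-th agent $i$. The order of $S-i$ is still uniform. Agent $i$ receives each item of $A_i^S\setminus E_i$ with probability $1/2$ by Lemma~\ref{lem:half}, and keeps each item of $A_i^S\cap E_i$ with probability $1/2$. By (G1) and~\eqref{eq:sample}, its expected value is at least $\sigma_i(S)/2$. Averaging over $i$ and $S$ gives $M_k/(2k)$. Therefore $\talg\ge K(N)/2\ge\opt/2$, by Theorem~\ref{thm:kac}.
\end{proof}

The algorithm runs in polynomial time with value queries, since welfare maximization for GS valuations does (see~\cite{PL}).

\begin{remark}\upshape
For identical items, unit-demand agents and single-item sellers, storing one item at a time suffices. If $S$ contains $m$ sellers, call its $m$ highest-valued agents \emph{winners}, breaking ties by name. Classify each new agent within the arrived set. Serve a winning buyer if the store is full, and buy from a losing seller if it is empty. Let a winning seller keep its item, except that a fair coin decides if it is the first seller. Every $S$ has equally many winning buyers and losing sellers. The induction of Lemma~\ref{lem:half} thus shows that the store is full with probability $1/2$ whenever $S$ contains a seller. Again $\talg\ge K(N)/2$.
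\end{remark}

\subsection{Averaging over market sizes: lower bounding the weak ratio}

We remove the dependence on numerical values by Ramsey's theorem, as in~\cite{MSM,CDFS,source}, and then use linear constraints of the kind introduced in~\cite{BJS}. A horizon-free algorithm must use the same stopping probabilities for all market sizes.

\begin{theorem}\label{thm:lower}
For every horizon-free randomized algorithm, every integer $L\ge1$ and every $\delta>0$, there is an instance of $\mathrm{SPVT}_0$ with at most $L$ buyers such that $\opt>0$ and
\[\talg\le\Bigl(\frac{L+1}{2L}+\delta\Bigr)\opt.\]
Hence no horizon-free algorithm has weak competitive ratio below $2$.
\end{theorem}
\begin{proof}
Name each buyer by its value. A finite set $Y$ of positive numbers then specifies an instance of $\mathrm{SPVT}_0$. Let $x(Y)$ be the probability that the algorithm sells to $\max Y$ on this instance, given that this buyer is the last agent to arrive.

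Fix $0<\varepsilon<\min\{1,\delta/4\}$. Ramsey's theorem~\cite{Ramsey} says that every finite coloring of the $k$-subsets of an infinite set is constant on the $k$-subsets of some infinite subset. Apply it for $k=1,\dots,L$ in turn, with colors $\lfloor x(Y)/\varepsilon\rfloor$. We obtain an infinite set $V\subseteq\{\varepsilon^{-1},\varepsilon^{-2},\dots\}$ and numbers $x_1,\dots,x_L$ such that $x_k\le x(Y)\le x_k+\varepsilon$ for all $k$-subsets $Y$ of $V$.

Let $Y\subseteq V$ have $m\le L$ elements, and let $Z\subseteq Y$ have $k\ge1$ elements. Consider the event that the first $k+1$ agents are the seller and $Z$, with $\max Z$ last among them. Its probability is $1/\bigl((m+1)\binom mk\bigr)$. Given this event, the algorithm sells to $\max Z$ with probability $x(Z)$, because it is horizon-free. Summing over all $Z$, and then only over those containing $\max Y$, gives
\[\bp(\text{a buyer is served})\ge\frac1{m+1}\sum_{k=1}^mx_k,\qquad\bp(\max Y\text{ is served})\le P_m+\varepsilon,\]
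where $P_m=\sum_{k=1}^mkx_k/(m(m+1))$.

A buyer who arrives last can be served only if no earlier buyer was. Applying the first bound to $Y-\max Y$, we get
\[mx_m+\sum_{k<m}x_k\le m\qquad(1\le m\le L).\]
The sum of these inequalities is $L\sum_kx_k\le L(L+1)/2$. Consequently,
\[\sum_{m=1}^LP_m+LP_L=\sum_{k=1}^Lkx_k\Bigl(\frac1k-\frac1{L+1}+\frac1{L+1}\Bigr)=\sum_{k=1}^Lx_k\le\frac{L+1}2.\]
The weights on the left add up to $2L$, so $P_m\le(L+1)/(4L)$ for some $m$. Take any $m$-subset $Y$ of $V$. Every buyer but the best has value at most $\varepsilon\max Y$, so $\talg\le(P_m+2\varepsilon)\max Y$. The best buyer follows the seller with probability $1/2$, so $\opt\ge\frac12\max Y$.
\end{proof}

\section{Weak competitive ratios when $n$ is known}\label{sec:known}

Following Bruss~\cite{Bruss}, the intermediary draws $n$ independent uniform numbers in $[0,1]$ and uses the $k$-th smallest as the time of the $k$-th arrival. The agents then have independent uniform arrival times.

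Let $N_t$ contain each agent independently with probability $t$, and define the polynomial
\[\varphi(t)=\sum_{i\in N}\be\,\sigma_i(N_t+i)=\frac{\be\,M(N_t)}t=\sum_{k=1}^n\binom nkt^{k-1}(1-t)^{n-k}M_k.\]
Integrating term by term, Theorem~\ref{thm:kac} becomes
\begin{equation}\label{eq:integral}
\opt\le K(N)=\int_0^1\varphi(t)\dt.
\end{equation}
We use the constants
\begin{equation}\label{eq:const}
\theta=\frac2{3+\sqrt{(e^2+9)/(e^2+1)}}\approx0.45478,\quad t_2=\frac{2e^2\theta}{e^2+1}\approx0.80114,\quad t_1=\frac{t_2}e\approx0.29472.
\end{equation}
Here $\theta$ is a root of $\frac{2e^2}{e^2+1}\theta^2-3\theta+1=0$, that is, $\theta t_2=3\theta-1$. Our ratio will be
\[\rho=\frac1{1-\theta}<1.8342.\]
Define $h(t)=t$ on $[0,t_1]$, $h(t)=(t^2+t_1^2)/(2t)$ on $[t_1,t_2]$, and $h(t)=\theta$ on $[t_2,1]$. This function is continuous, and $h'=1-h/t$ on $(t_1,t_2)$. It will be the probability that an item is in the inventory at time $t$. For a continuous function $\psi$ on $[0,1]$, put
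\[\mathcal A(\psi)=\int_{t_1}^{t_2}\frac{h(t)}t\,\psi(t)\dt+(1-t_2)\,\psi(\theta).\]

\subsection{Three-phase transaction for assignment markets}

In an \emph{assignment market}, each agent is a seller or a buyer. A seller owns one item and values no other item. A buyer $i$ owns nothing and has a unit-demand valuation $v_i(X)=\max_{j\in X}w_{ij}$. Such a market is GS. It covers identical items with unit-demand agents and single-item sellers, since such a seller gains nothing by exchanging its item for another.

We identify each seller with its item. We choose the optimal partition for $S$ to come from a matching $\mu_S$ between buyers and sellers, in which unmatched sellers keep their items.

\begin{algorithm}[H]
\caption{Three-phase Transaction}\label{alg:three}
Let agent $i$ arrive at time $t$. Let $S$ be the set of arrived agents, including $i$, and let $I$ be the inventory.

\textbf{If} $t\le t_1$: buy from $i$ if it is a seller, and sell nothing.

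\textbf{If} $t_1<t\le t_2$: compute $\mu_S$. If $i$ is a matched buyer, give it its partner's item if that item is in $I$. If $i$ is a matched seller, buy. If $i$ is an unmatched seller, buy with probability $1-h(t)/t$.

\textbf{If} $t>t_2$: let $R$ consist of $i$, the sellers in $I$, and a fresh sample containing each earlier buyer independently with probability $\theta/t$. Compute $\mu_R$. If $i$ is a matched buyer, give it its partner's item. If $i$ is a seller, buy if and only if it is matched.
\end{algorithm}

\begin{theorem}\label{thm:assign}
If $n$ is known, Algorithm~\ref{alg:three} has weak competitive ratio at most $\rho<1.8342$ on assignment markets.
\end{theorem}

We first compute the algorithm's welfare exactly. We then prove a property of $\varphi$ that allows us to compare this welfare with~\eqref{eq:integral}.

\begin{lemma}\label{lem:product}
At each time $t<1$, the states of the agents under Algorithm~\ref{alg:three} are independent. A buyer has arrived with probability $t$. A seller has not arrived with probability $1-t$, is in the inventory with probability $h(t)$, and has arrived but is not in the inventory with probability $t-h(t)$. Moreover, $\talg=\mathcal A(\varphi)$.
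\end{lemma}
\begin{proof}
Let $B$ be the set of arrived buyers, and let $G$ be the set of arrived sellers outside $I$. The state $z=(B,I,G)$ is a Markov chain in which each absent agent arrives at rate $1/(1-t)$. Write the probability of $z$ at time $t$ as $(1-t)^{n-|S|}g_t(z)$, where $S=B\cup I\cup G$. The forward equations become
\begin{equation}\label{eq:forward}
\frac{\mathrm d}{\mathrm dt}g_t(z)=\sum_{i\in S}\ \sum_{z'}g_t(z')\,Q_t(z',z).
\end{equation}
Here $z'$ ranges over the states with arrived set $S-i$, and $Q_t(z',z)$ is the probability that the arrival of $i$ at time $t$ turns $z'$ into $z$. By induction on $|S|$, these equations determine $g$ from its values at $t_1$.

We claim that $g_t(z)=t^{|B|}h^{|I|}(t-h)^{|G|}$. This is clear for $t\le t_1$, with $0^0=1$. For $t>t_1$ we have $0<h<t$. We substitute the formula into~\eqref{eq:forward} and divide by $g_t(z)$. The left-hand side becomes
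\begin{equation}\label{eq:logder}
\frac{|B|}t+|I|\,\frac{h'}h+|G|\,\frac{1-h'}{t-h}.
\end{equation}

Suppose first that $t_1<t<t_2$, so $h'=1-h/t$. Group the terms on the right according to $\mu_S$.
\begin{itemize}[nosep]
\item An unmatched buyer contributes $1/t$. An unmatched seller contributes $h'/h$ if it is in $I$, and $(1-h')/(t-h)$ if it is in $G$.
\item Let buyer $i$ be matched to $j\in I$. Then $i$ cannot be the new arrival, because it would have taken $j$. Seller $j$ contributes $1/h=1/t+h'/h$.
\item Let buyer $i$ be matched to $j\in G$. Then $j$ cannot be the new arrival. Before $i$ arrived, $j$ was either in $G$ or in $I$, so $i$ contributes $\frac1t+\frac h{t(t-h)}=\frac1t+\frac{1-h'}{t-h}$.
\end{itemize}
These terms add up to~\eqref{eq:logder}.

Now suppose that $t>t_2$, so~\eqref{eq:logder} equals $|B|/t+|G|/(t-\theta)$. Let $B'$ contain each member of $B$ independently with probability $\theta/t$. For $j\in I\cup G$, let $m_j$ be the probability that $j$ is matched in $\mu_{B'\cup I\cup\{j\}}$. A seller $j\in I$ contributes $m_j/\theta$, and a seller $j\in G$ contributes $(1-m_j)/(t-\theta)$.

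If the new arrival is a buyer $i$, the buyers in $R$ are distributed as $B'$ conditioned on $i\in B'$. This event has probability $\theta/t$. Hence the transitions in which a buyer receives nothing contribute
\[\frac1t\sum_{i\in B}\Bigl(1-\bp(i\text{ is matched in }\mu_{B'\cup I}\mid i\in B')\Bigr)=\frac{|B|}t-\sum_{j\in I}\frac{m_j}\theta.\]
For each $j\in G$, the transitions in which a buyer receives $j$ contribute
\[\frac\theta{t(t-\theta)}\sum_{i\in B}\bp\bigl(ij\in\mu_{B'\cup I\cup\{j\}}\mid i\in B'\bigr)=\frac{m_j}{t-\theta}.\]
All terms involving $m_j$ cancel, and the total is again~\eqref{eq:logder}. This proves the claim.

Finally, condition on agent $i$ arriving at time $t$. The other agents then have the same law as they have conditioned on $i$ being absent at time $t$, which is the product law above. In the second phase, $S$ is distributed as $N_t+i$. Given $S$, agent $i$ obtains its share with probability $h(t)/t$, whether it is a buyer or a seller. In the third phase, $R$ is distributed as $N_\theta+i$, and $i$ always obtains its share in $R$. Summing over $i$ and integrating over $t$ gives $\talg=\mathcal A(\varphi)$.
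\end{proof}

The function $\varphi$ need not be concave. For two zero-value sellers of identical items and two buyers of value $1$, it equals $4t-4t^2+2t^3$. It does satisfy the concavity inequality for a restricted family of triples.

\begin{lemma}\label{lem:concave}
In an assignment market,
\begin{equation}\label{eq:three}
(r-s)\varphi(t)\ge(r-t)\varphi(s)+(t-s)\varphi(r)\qquad\text{whenever }0<s\le t\text{ and }s+t\le r\le1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha=t/r$ and $\beta=s/r$, so that $\beta\le\alpha\le1-\beta$. Put
\[\lambda=\frac{\alpha(1-\alpha)}{\beta(1-\beta)}\ge1,\qquad\eta=\alpha-\lambda\beta=\alpha^2-\lambda\beta^2=\frac{\alpha(\alpha-\beta)}{1-\beta}\ge0.\]
Fix $R\subseteq N$ and partition it into \emph{blocks}: the pairs of $\mu_R$ and the unmatched single agents. The sum of $M(T)$ over the blocks $T$ is $M(R)$.

Let $P$ contain each agent of $R$ independently with probability $\alpha$. Choose $Q\subseteq P$ independently for each block, as follows.
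\begin{itemize}[nosep]
\item An unmatched agent in $P$ is retained with probability $\beta/\alpha$.
\item If exactly one member of a pair is in $P$, it is retained with probability $1/\lambda$.
\item If both members are in $P$, both are retained with probability $\beta^2/\alpha^2$, and otherwise neither is.
\end{itemize}
A pair lies in $Q$ with probability $\beta^2$, and a specified member lies in $Q$ alone with probability $\beta(1-\beta)$. So $Q$ contains each agent of $R$ independently with probability $\beta$.

Given $P$, let $p^*$ be optimal prices for $M(P)$, and set $y_i=f_i(p^*)$. By Lemma~\ref{lem:dual}, we have $y(P)=M(P)$ and $y(T)\ge M(T)$ for all $T\subseteq P$. Therefore
\[M(P)-\lambda\,\be[M(Q)\mid P]\ge\sum_{i\in P}\bigl(1-\lambda\,\bp(i\in Q\mid P)\bigr)y_i\ge\sum_{\text{blocks }T\subseteq P}\frac\eta{\alpha^{|T|}}M(T).\]
For the last step, the coefficient of $y_i$ is $\eta/\alpha^{|T|}$ if the block $T$ of $i$ lies in $P$, and is zero otherwise. Since $\bp(T\subseteq P)=\alpha^{|T|}$, we obtain $\be M(P)\ge\lambda\,\be M(Q)+\eta M(R)$.

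Now take $R=N_r$. Then $P$ and $Q$ are distributed as $N_t$ and $N_s$, so $t\varphi(t)\ge\lambda s\varphi(s)+\eta r\varphi(r)$. This is~\eqref{eq:three}, because $\lambda s/t=(r-t)/(r-s)$ and $\eta r/t=(t-s)/(r-s)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Every continuous function $\varphi$ on $[0,1]$ that satisfies~\eqref{eq:three} has $\mathcal A(\varphi)\ge(1-\theta)\int_0^1\varphi(t)\dt$.
\end{lemma}
\begin{proof}
Write $c=1-\theta$. We have $\int_{t_1}^{t_2}(h/t)\dt=\int_{t_1}^{t_2}(1-h')\dt=t_2-\theta$ and $\int_{t_1}^{t_2}h\dt=t_1^2(e^2+1)/4=\theta t_2/2$. Thus $\mathcal A$ takes the value $c$ on the constant $1$, and the value $\theta-\theta t_2/2=c/2$ on the function $t$. So subtracting an affine function from $\varphi$ changes neither the hypothesis nor the conclusion.

Choose $r\in[t_2,1]$ to maximize $(\varphi(r)-\varphi(t_1))/(r-t_1)$. Subtract from $\varphi$ the affine function that agrees with it at $t_1$ and $r$, and call the result $\psi$. Then $\psi(t_1)=\psi(r)=0$, and $\psi\le0$ on $[t_2,1]$. By~\eqref{eq:const}, $2t_1<t_1+\theta<t_2\le r$. We apply~\eqref{eq:three} with this $r$ in three ways.
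\begin{enumerate}[(i),nosep]
\item Taking $t=t_1$ shows that $\psi\le0$ on $(0,t_1]$.
\item Taking $s=t_1$ shows that $\psi\ge0$ on $[t_1,r-t_1]$. In particular, $\psi(\theta)\ge0$.
\item For $r-t_1<t<t_2$, take $s=r-t\in(0,t_1)$. By (i), $\psi(t)\ge(s/t)\psi(s)\ge\psi(r-t)$.
\end{enumerate}
On $[t_1,t_2]$ we have $c<(1+e^{-2})/2\le h/t\le1<2c$, so $0\le h/t-c\le c$. Together with (i)--(iii), this gives
\[\int_{t_1}^{t_2}\Bigl(\frac ht-c\Bigr)\psi\dt\ge c\int_0^{t_1}\psi\dt.\]
It follows that
\[\mathcal A(\psi)-c\int_0^1\psi\dt\ge(1-t_2)\psi(\theta)-c\int_{t_2}^1\psi\dt\ge0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:assign}]
By Lemmas~\ref{lem:product}--\ref{lem:compare} and~\eqref{eq:integral}, $\talg=\mathcal A(\varphi)\ge(1-\theta)K(N)\ge\opt/\rho$.
\end{proof}

\subsection{Sampled transaction for one seller with many items}

Now consider a GS market in which one agent $o$, the seller, owns all the items. The other agents are buyers. Let $B_t$ contain each buyer independently with probability $t$. A submarket without $o$ has value zero, so $\varphi(t)=\be\,M(B_t+o)$.

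\begin{lemma}\label{lem:singleconcave}
In a GS market with one seller, $\varphi$ is nondecreasing and concave.
\end{lemma}
\begin{proof}
The function $B\mapsto M(B+o)$ is monotone. It is also submodular; we recall the argument of~\cite{AM}. Let $p$ and $q$ be optimal prices for $B+o$ and $C+o$. In Lemma~\ref{lem:dual}, use $p\vee q$ for the union and $p\wedge q$ for the intersection. An agent in both sets contributes no more than before, by (G3). The same holds for a buyer $i$ in only one set, since its $f_i$ is nonincreasing. Finally, $\varphi'$ and $\varphi''$ are sums of expected first and second differences of this set function. Hence $\varphi'\ge0\ge\varphi''$.
\end{proof}

The next algorithm has parameters $0<t_1<t_2<1$ and $0<\gamma\le t_2$, which need not be those of~\eqref{eq:const}. Let $u(t)=t$ on $(t_1,t_2]$ and $u(t)=\gamma$ on $(t_2,1]$. Let $h$ be the continuous function with $h(t)=t$ for $t\le t_1$ and $h'=1-h/u$ afterwards. Explicitly,
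\[h(t)=\frac{t^2+t_1^2}{2t}\ \text{ on }[t_1,t_2],\qquad h(t)=\gamma+(h(t_2)-\gamma)e^{-(t-t_2)/\gamma}\ \text{ on }[t_2,1].\]

\begin{algorithm}[H]
\caption{Sampled Transaction for One Seller}\label{alg:single}
Up to time $t_1$, buy everything that is offered and sell nothing.

When agent $i$ arrives at a time $t>t_1$, let $R$ consist of $o$, $i$, and a fresh sample containing each earlier buyer independently with probability $u(t)/t$.

\textbf{If} $i$ is a buyer and $o$ has arrived, \textbf{then} give $i$ the items of $A_i^R$ that are in the inventory.

\textbf{If} $i=o$, \textbf{then} let it keep $A_o^R$ with probability $\min\{1,h(t)/u(t)\}$, and buy all items that it does not keep.
\end{algorithm}

\begin{lemma}\label{lem:single}
If $h\le u$ on $(t_1,1]$, or if the seller's valuation is zero, then Algorithm~\ref{alg:single} satisfies
\[\talg\ge\int_{t_1}^1\frac{h(t)}{u(t)}\,\varphi(u(t))\dt.\]
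\end{lemma}
\begin{proof}
Fix an item $e$. Consider the event that, at time $t$, the set of arrived buyers is $B$ and $e$ is in the inventory. Write its probability as $(1-t)^{n-1-|B|}g_t(B)$. We show by induction on $|B|$ that $g_t(B)\ge t^{|B|}h(t)$. Equality holds for $t\le t_1$.

For $t>t_1$, let $B'$ contain each member of $B$ independently with probability $u/t$. For $i\in B+o$, let $a_i$ be the probability that $i$ receives $e$ in the optimal partition for $B'+o$. These numbers add up to $1$. If buyer $i$ arrives after $B-i$, it requests $e$ with probability $a_it/u\le1$. If the seller arrives after $B$, it keeps $e$ with probability at most $a_oh/u$. Hence
\begin{align*}
\frac{\mathrm d}{\mathrm dt}g_t(B)&\ge\sum_{i\in B}g_t(B-i)\Bigl(1-\frac{a_it}u\Bigr)+t^{|B|}\Bigl(1-\frac{a_oh}u\Bigr)\\
&\ge|B|\,t^{|B|-1}h+t^{|B|}\Bigl(1-\frac hu\Bigr)=\frac{\mathrm d}{\mathrm dt}\bigl(t^{|B|}h\bigr),
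\end{align*}
which completes the induction.

So, given the arrived buyers and the fresh sample, each item is in the inventory with probability at least $h(t)$. By~\eqref{eq:sample}, a buyer $i$ arriving at time $t$ obtains expected value at least $h\,\be\,\sigma_i(B_u+o+i)$. The sum of these bounds is $(h/u)\,\be\sum_{i\in B_u}\sigma_i(B_u+o)$. Under either hypothesis, the seller obtains at least $(h/u)\,\be\,\sigma_o(B_u+o)$ if it arrives at time $t$. The total is $(h/u)\varphi(u)$, and we integrate over $t$.
\end{proof}

\begin{theorem}\label{thm:single}
If $n$ is known, Algorithm~\ref{alg:single} with suitable parameters has weak competitive ratio at most $\rho<1.8342$ on GS markets with one seller. On those in which the seller's valuation is zero, another choice of parameters gives a ratio of at most $1.78$.
\end{theorem}
\begin{proof}
For the first statement, take $t_1,t_2$ from~\eqref{eq:const} and $\gamma=\theta$. Then $h$ is the function used in Algorithm~\ref{alg:three}, and $h\le u$. Lemma~\ref{lem:single} gives $\talg\ge\mathcal A(\varphi)$. Now apply Lemma~\ref{lem:singleconcave}, Lemma~\ref{lem:compare} and~\eqref{eq:integral}.

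For the second, take $t_1=1/3$, $t_2=0.965$ and $\gamma=0.12$, and let $c=0.5618>1/1.78$. Since $h/u=1-h'$, the formulas for $h$ give, to five decimal places,
\begin{gather*}
m_1:=\int_{t_1}^{t_2}\frac ht\dt=t_2-h(t_2)\approx0.42493,\qquad m_2:=\int_{t_2}^1\frac h\gamma\dt=1-h(1)-m_1\approx0.14127,\\
\int_{t_1}^{t_2}h\dt=\frac{t_2^2-t_1^2}4+\frac{t_1^2}2\ln\frac{t_2}{t_1}\approx0.26408.
\end{gather*}
Here $\varphi(0)=0$, so $\varphi(t)=\varphi'(1)\,t-\int_0^1\min\{t,x\}\,\varphi''(x)\dx$. By Lemma~\ref{lem:singleconcave}, this is a nonnegative combination of the functions $\min\{t,x\}$. By Lemma~\ref{lem:single} and~\eqref{eq:integral}, it thus suffices to show, for $0\le x\le1$, that
\[D(x):=\int_{t_1}^{t_2}\frac ht\min\{t,x\}\dt+m_2\min\{\gamma,x\}-c\Bigl(x-\frac{x^2}2\Bigr)\ge0.\]
For $x\le\gamma$, we have $D(x)\ge(m_1+m_2-c)x\ge0$. For $\gamma\le x\le t_1$,
\[D(x)=\gamma m_2-(c-m_1)x+\frac{cx^2}2\ge\gamma m_2-\frac{(c-m_1)^2}{2c}>0.0169-0.0167>0.\]
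On $[t_1,1]$, the derivative $D'(x)=\int_{\min\{x,t_2\}}^{t_2}(h/t)\dt-c(1-x)$ is convex, because $h/t$ is positive and decreasing on $[t_1,t_2]$. Also $D'(1)=0$, so once $D'$ is nonpositive it stays nonpositive. The minimum of $D$ on $[t_1,1]$ is therefore at an endpoint. We have checked $D(t_1)>0$, and $D(1)>0.26407+0.01694-0.2809>0$.
\end{proof}

\section{Conclusion and future work}

Inequality~\eqref{eq:main} bounds the order-dependent optimum by quantities that an online algorithm can compute as the agents arrive. It shows that the optimal weak ratio for unknown $n$ is $2$ in GS markets. For known $n$, it leads to ratios below $2$ both for assignment markets with many sellers and for GS markets with one seller of many items.

Several questions remain. For known $n$, the exact ratio is open even for one item. We also do not know whether every GS market admits a ratio below $2$. The proof of Lemma~\ref{lem:product} does not extend, because a buyer who takes items from several sellers makes the inventory correlated.

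A second question concerns larger classes of valuations. The bound $\talg\ge K(N)/2$ for Algorithm~\ref{alg:half} uses only~\eqref{eq:sample}. A proof of~\eqref{eq:main} for submodular valuations would therefore extend Theorem~\ref{thm:two} to them. For fractionally subadditive valuations the inequality is false, so a ratio of $2$ would need a different argument.

\end{document}
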